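\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem*{theorem*}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Short Proof of the Reduction Theorem for Sample Means in Dynamic Time Warping Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract.}
The existence of a sample mean under dynamic time warping (DTW) rests on the Reduction Theorem of Jain and Schultz: a time series longer than an explicit bound can be shortened without increasing the Fr\'echet function. The original proof builds a structure theory of warping graphs. This article replaces that theory by a single pigeonhole argument. The new proof takes about half a page, is self-contained, and gives the same bound in the same generality.

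\begin{framed}
\begin{small}
\tableofcontents
\end{small}
\end{framed}

\section{Introduction}

Two recordings of the same process, such as a spoken word or a heartbeat, rarely run at the same pace. The DTW-distance $\delta$ compensates for this by aligning the recordings before comparing them \cite{Sakoe1978}. An average of time series $x^{(1)},\ldots,x^{(N)}$ is then defined, in the sense of Fr\'echet \cite{Frechet1948}, as a minimizer of
\[
F(x)=\frac1N\sum_{k=1}^N h_k\big(\delta(x,x^{(k)})\big),
\]
where the $h_k$ are non-decreasing loss functions.

The candidate $x$ may have any length, so it is conceivable that ever longer candidates keep lowering $F$. The Reduction Theorem of Jain and Schultz \cite[Theorem~2.9]{JS2016} rules this out. If the sample time series have lengths $n_k\geq2$, then nothing is gained beyond length $\sum_k n_k-2(N-1)$. The theorem and its proof are used in exact mean computation by dynamic programming \cite{Brill2017} and by mathematical programming \cite{FH2019}, and in the design of heuristics \cite{JFS2019}. These works refer to Jain and Schultz for the argument, and we know of no independent proof.\footnote{A journal version appeared as \cite{JS2020}. We did not have access to its full text. All comparisons and statement numbers refer to \cite{JS2016}.}

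The proof in \cite[Appendix~A]{JS2016} passes through fourteen numbered auxiliary results. Its length has three sources:
\begin{enumerate}
\itemsep0em
\item Warping paths are translated into bipartite graphs and pruned to compact (edge-minimal) ones, which are shown to be star forests.
\item A case analysis verifies that deleting a redundant node leaves a compact warping graph.
\item The graphs are glued together, and a redundant node is found by counting. The count distinguishes whether zero, one, two, or more sample time series have length at least two.
\end{enumerate}

This contribution shows that none of these steps is needed. Each element of each sample time series marks \emph{one} element of $x$ to which it is aligned. All first elements can share a mark, and so can all last elements. If $x$ is longer than the bound, one of its elements stays unmarked. We delete it. The alignments are still monotone and every remaining element still has a partner, so they are still warping paths.

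Two ingredients come from earlier work. The plan of deleting an element whose partners all have another partner, and of saving on the count at the two ends, is due to Jain and Schultz \cite{JS2016}. The view of an alignment as a monotone set of pairs that covers both time series is standard; Agarwal et al.~\cite{Agarwal2015}, for example, define DTW in this way. A related argument is that of Brill et al.~\cite[Proposition~1]{Brill2017}, who work directly on a warping path to delete one of two equal consecutive elements. What we add is the marking, which works for arbitrary warping paths, and the observation that the covering view makes the deletion immediate.

Section~\ref{sec:results} gives the definitions, the theorem, and its consequences for existence. Section~\ref{sec:conclusion} concludes. The appendix contains the proofs, which depend on no result from the cited literature.

\section{The Reduction Theorem and Existence of a Sample Mean}\label{sec:results}

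We recall the setting of \cite{JS2016}, state the theorem, and then turn to existence.

\paragraph*{Notations.} Throughout, $\N=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$, and $\R_{\geq0}=[0,\infty)$. A point $(i,j)$ of the grid $[m]\times[n]$ lies in \emph{row} $i$ and \emph{column} $j$.

\subsection{The Dynamic Time Warping Distance}

Fix a non-empty \emph{attribute set} $\cA$ and a \emph{local distance} $d:\cA\times\cA\to\R_{\geq0}$. The Reduction Theorem needs no property of $d$ other than non-negativity. A \emph{time series} of length $\ell(x)=m\in\N$ is a tuple $x=(x_1,\ldots,x_m)$ in $\cT_m=\cA^m$. We put $\cT=\bigcup_{m\in\N}\cT_m$.

\begin{definition}\label{def:path}
A \emph{warping path} of order $m\times n$ is a sequence of points in $[m]\times[n]$ that leads from $(1,1)$ to $(m,n)$ by steps from $\{(1,0),(0,1),(1,1)\}$. These paths form the set $\cP_{m,n}$.
\end{definition}

\begin{definition}
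Fix a non-decreasing function $f:\R_{\geq0}\to\R_{\geq0}$. For $x\in\cT_m$ and $y\in\cT_n$, the \emph{cost} of $p\in\cP_{m,n}$ and the \emph{DTW-distance} are
\[
c_p(x,y)=\sum_{(i,j)\in p}d(x_i,y_j)
\qquad\text{and}\qquad
\delta(x,y)=\min_{p\in\cP_{m,n}}f\big(c_p(x,y)\big).
\]
A path that attains the minimum is called \emph{optimal}.
\end{definition}

The usual Euclidean DTW-distance has $\cA=\R^s$, $d(a,b)=\|a-b\|_2^2$, and $f(u)=\sqrt u$.\footnote{In \cite{JS2016}, $f$ is called monotonous, which has to be read as non-decreasing. For strictly decreasing $f$ the Reduction Theorem fails: take $\cA=\{0,1\}$, $d(a,b)=|a-b|$, the identity loss, the single sample time series $(0)$, and $x=(1,1)$.}

\subsection{Fr\'echet Functions}

\begin{definition}
Consider a sample $\cX=(x^{(1)},\ldots,x^{(N)})\in\cT^N$ and non-decreasing \emph{loss functions} $h_1,\ldots,h_N:\R_{\geq0}\to\R$. The \emph{Fr\'echet function} of $\cX$ is
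\[
F:\cT\to\R,\qquad F(x)=\frac1N\sum_{k=1}^N h_k\big(\delta(x,x^{(k)})\big).
\]
A minimizer of $F$ over $\cT$ is a \emph{sample mean}. A minimizer over $\cT_m$ is a \emph{restricted sample mean} of length $m$.
\end{definition}

The losses $h_k(u)=u^2$ and $h_k(u)=u$ correspond to the classical mean and median. Multiplying them by constants $w_k\geq0$ gives the weighted versions.

\subsection{The Reduction Theorem}

Write $n_k=\ell(x^{(k)})$ and $\cI=\{k\in[N]:n_k\geq2\}$. The \emph{reduction bound} of $\cX$ is
\begin{equation}\label{eq:rho}
\rho(\cX)=
\begin{cases}
2+\sum_{k\in\cI}(n_k-2) & \text{if }\cI\neq\emptyset,\\
1 & \text{if }\cI=\emptyset.
\end{cases}
\end{equation}
The first expression equals $\sum_{k\in\cI}n_k-2(|\cI|-1)$. Hence \eqref{eq:rho} is the exact bound of \cite[Section~A.3]{JS2016}, which allows sample time series of length one.

\begin{theorem}[Reduction Theorem]\label{thm:reduction}
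Let $\cX\in\cT^N$ have Fr\'echet function $F$, and let $x\in\cT$ satisfy $\ell(x)>\rho(\cX)$. Then deleting a suitable element of $x$ gives a time series $x'$ with
\[
\delta(x',x^{(k)})\leq\delta(x,x^{(k)})\qquad\text{for all }k\in[N].
\]
In particular, $\ell(x')=\ell(x)-1$ and $F(x')\leq F(x)$.
\end{theorem}

The last sentence is the assertion of \cite[Theorem~2.9]{JS2016}. Figure~\ref{fig:marking} illustrates the proof, and three comments explain what it shows.

\paragraph*{\textmd{1.}} The bound \eqref{eq:rho} counts marks: one for each end of $x$, and one for each inner element of a sample time series. If $\cI=\emptyset$, one end suffices.

\paragraph*{\textmd{2.}} Any optimal warping paths will do. They need not be pruned, and the deleted element may have several partners in the same sample time series.

\paragraph*{\textmd{3.}} The only property of the cost that enters is that it does not grow when aligned pairs are dropped. The proof therefore also applies to the discrete Fr\'echet distance, where a maximum replaces the sum in $c_p$.

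\begin{figure}[t]
\[
\begin{array}{c|ccc|ccc}
 & \multicolumn{3}{c|}{p^{(1)}} & \multicolumn{3}{c}{p^{(2)}}\\ \hline
x_1 & \bullet & \cdot & \cdot & \bullet & \cdot & \cdot\\
x_2 & \cdot & \bullet & \cdot & \circ & \cdot & \cdot\\
x_3 & \cdot & \circ & \circ & \circ & \cdot & \cdot\\
x_4 & \cdot & \cdot & \circ & \cdot & \bullet & \cdot\\
x_5 & \cdot & \cdot & \bullet & \cdot & \cdot & \bullet
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|ccc|ccc}
 & \multicolumn{3}{c|}{q^{(1)}} & \multicolumn{3}{c}{q^{(2)}}\\ \hline
x_1 & \bullet & \cdot & \cdot & \bullet & \cdot & \cdot\\
x_2 & \cdot & \bullet & \cdot & \circ & \cdot & \cdot\\
x_4 & \cdot & \cdot & \circ & \cdot & \bullet & \cdot\\
x_5 & \cdot & \cdot & \bullet & \cdot & \cdot & \bullet
\end{array}
\]
\caption{Two warping paths with $n_1=n_2=3$ and $\ell(x)=5>4=\rho(\cX)$. In each column, one point of the path ($\bullet$) marks its row. The other points of the paths are drawn as $\circ$. Row $3$ receives no mark, and deleting it leaves two warping paths.}
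\label{fig:marking}
\end{figure}

\subsection{Sufficient Conditions of Existence}

For completeness, we also derive the existence results of \cite[Section~2.5]{JS2016}. The first one passes from finitely many restricted problems to the unrestricted problem.

\begin{corollary}\label{cor:existence}
If $\cX$ has a restricted sample mean of each length $m\leq\rho(\cX)$, then it has a sample mean of length at most $\rho(\cX)$.
\end{corollary}

The second one verifies this hypothesis for discrete and for vector-valued attributes.

\begin{proposition}\label{prop:existence}
Assume one of the following conditions:
\begin{enumerate}
\itemsep0em
\item $\cA$ is finite.
\item $\cA=\R^s$, $d(a,b)=\|a-b\|^\alpha$ for some norm and some $\alpha>0$, and every $h_k\circ f$ is continuous.
\end{enumerate}
Then $\cX$ has a restricted sample mean of every length, and it has a sample mean.
\end{proposition}

The second condition includes the Euclidean DTW-distance with any continuous losses, even bounded ones or ones with weight zero. It involves $f$, whereas \cite[Proposition~2.12]{JS2016} does not mention $f$ and is proved with $f$ taken as the identity. Some assumption on $f$ is necessary.

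\begin{example}
Take $\cA=\R$, $d(a,b)=|a-b|$, identity losses, and $\cX=((-1),(1))$. Put $f(u)=u^2$ for $u<1$ and $f(u)=u^2+1$ for $u\geq1$. A time series $x=(t)$ satisfies $F(x)\geq t^2+3/2$, with equality for $0<|t|<2$, while $F(x)=2$ for $t=0$. Thus $F$ does not attain its infimum on $\cT_1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The Reduction Theorem is an instance of the pigeonhole principle. A warping path survives the deletion of a row as long as it keeps a point in every column, and at most $\rho(\cX)$ rows are needed to secure this for all $N$ paths at once. The argument gives the exact bound of Jain and Schultz for arbitrary attributes, local distances, and loss functions. Existence of a sample mean then follows by finiteness or compactness.

\appendix
\section{The Marking Argument}

We first restate Definition~\ref{def:path} in covering form and then prove the results in the order of their appearance.

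\subsection{Warping Paths as Monotone Covers}

\begin{lemma}\label{lem:cover}
A sequence of points in $[m]\times[n]$ is a warping path if and only if its points are distinct, both coordinates are non-decreasing, and it visits every row and every column.
\end{lemma}

\begin{proof}
A sequence of integers leads from $1$ to $t$ by increments $0$ and $1$ exactly when it is non-decreasing and its set of values is $[t]$. Apply this to both coordinates. For non-decreasing coordinates, the points are distinct exactly when the step $(0,0)$ does not occur.
\end{proof}

\subsection{Proofs of Results from Section~\ref{sec:results}}

\paragraph*{Proof of Theorem~\ref{thm:reduction}.}

\begin{theorem*}[Reduction Theorem]
If $\ell(x)>\rho(\cX)$, then deleting a suitable element of $x$ gives a time series $x'$ with $\delta(x',x^{(k)})\leq\delta(x,x^{(k)})$ for all $k\in[N]$. In particular, $F(x')\leq F(x)$.
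\end{theorem*}

\begin{proof}
Put $m=\ell(x)$. For each $k$, fix an optimal warping path $p^{(k)}\in\cP_{m,n_k}$ between $x$ and $x^{(k)}$. All these paths have the same set of rows $[m]$.

\medskip\noindent
\emph{Marking.} Mark row $1$. If $\cI\neq\emptyset$, also mark row $m$. For every $k$ and every column $j$ with $1<j<n_k$, mark one row $i$ with $(i,j)\in p^{(k)}$. Since $p^{(k)}$ contains $(1,1)$ and $(m,n_k)$, every path now visits each of its columns in a marked row. By \eqref{eq:rho}, at most $\rho(\cX)<m$ rows are marked. So some row $r$ is unmarked.

\medskip\noindent
\emph{Deleting.} Let $x'$ be $x$ without $x_r$. Obtain $q^{(k)}$ from $p^{(k)}$ by dropping the points in row $r$ and renumbering the other rows as $1,\ldots,m-1$ in their given order. The points of $q^{(k)}$ are still distinct, their coordinates are still non-decreasing, and they visit all $m-1$ rows. They also visit every column, because no point in a marked row was dropped. By Lemma~\ref{lem:cover}, $q^{(k)}\in\cP_{m-1,n_k}$.

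The sum $c_{q^{(k)}}(x',x^{(k)})$ is the sum $c_{p^{(k)}}(x,x^{(k)})$ without the non-negative terms from row $r$. Hence
\[
\delta(x',x^{(k)})\leq f\big(c_{q^{(k)}}(x',x^{(k)})\big)\leq f\big(c_{p^{(k)}}(x,x^{(k)})\big)=\delta(x,x^{(k)}).
\]
Applying the non-decreasing functions $h_k$ and averaging over $k$ gives $F(x')\leq F(x)$.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:existence}.}
Choose one restricted sample mean of each length $m\leq\rho(\cX)$, and let $z$ be one of them with the smallest value of $F$. Given $x\in\cT$, apply Theorem~\ref{thm:reduction} as long as the length exceeds $\rho(\cX)$. This yields a time series $y$ with $\ell(y)\leq\rho(\cX)$ and $F(y)\leq F(x)$. Therefore $F(z)\leq F(y)\leq F(x)$. \qed

\paragraph*{Proof of Proposition~\ref{prop:existence}.}
By Corollary~\ref{cor:existence}, it suffices to show that $F$ attains its infimum on each $\cT_m$. Under the first condition, $\cT_m$ is finite and there is nothing to prove.

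Under the second condition, let $R$ be the largest norm of an element of a sample time series. If $x\in\cT_m$ has an element with $\|x_i\|>2R$, then
\[
\|x_i-a\|>R\geq\|0-a\|
\]
for every element $a$ of every sample time series. Replacing $x_i$ by $0$ therefore increases the cost of no warping path, and so it does not increase $F$. Consequently, $F$ has the same infimum on $\cT_m$ as on the non-empty compact set
\[
K=\{x\in\cT_m:\|x_i\|\leq2R\text{ for all }i\in[m]\}.
\]
Since $h_k$ is non-decreasing, we have
\[
h_k\big(\delta(x,x^{(k)})\big)=\min_{p\in\cP_{m,n_k}}(h_k\circ f)\big(c_p(x,x^{(k)})\big).
\]
This is a minimum of finitely many continuous functions of $x\in\cT_m$. Thus $F$ is continuous on $K$ and attains its infimum there. \qed

\end{document}
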